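# Perfectly Private Source Coding with a Reusable Private Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source coding with a remote source, a private key, and decoder side information is considered for an unlimited number of measurements of one remote source. The requirements are that 1) every noisy measurement is encoded separately and reconstructed reliably; 2) all encoders use the same finite key; and 3) the messages jointly leak exactly zero information about the remote source. The measurement channels that allow this are characterized. The rows of the channel matrix must be at equal relative entropy from some distribution, and they must have an affine copy inside an orbit of a finite group. For a fixed number of uses of one encoder, the exact condition is that the rows lie on an ellipsoid. Furthermore, the zero-error key rate is determined for binary channels, and the key length for Gaussian sources is determined up to an additive constant.

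## I. Introduction

Consider sensors that repeatedly measure one remote source, such as a biometric or physical identifier [1], and report their measurements over a public link. For one measurement, Günlü, Schaefer, Boche, and Poor [2] study this problem with a private key and side information. They distinguish the *secrecy leakage* about the measurement from the *privacy leakage* about the remote source, and they motivate the latter by later uses of the same source. A large enough one-time pad removes both leakages [2]–[4], but each further measurement then consumes a new key. This is unavoidable for secrecy, since every noisy measurement has fresh entropy. The remote source, however, does not change. We therefore ask whether one finite key can keep it perfectly private forever.

For a binary symmetric measurement channel the answer is yes. If the same key bit is added to every measurement, the eavesdropper sees noisy copies of a uniform bit that is independent of the source. Similar symmetries underlie the results on reusable fuzzy extractors [5] and on multiple enrollments of an identifier [6]; see [7], [8] for asymptotic leakage bounds with finitely many uses. Perfect privacy of a single keyless release is studied in [9], [10]. Homophonic substitution [11] and frequency-smoothing encryption [12] flatten a known or estimated plaintext distribution. Our model is different, since the distribution is the secret and each encoder sees one sample of it. Exact key reuse for copies of a quantum phase is treated in [13], again by means of a group action. None of these works determines which channels allow perfect reuse.

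We characterize these channels by two conditions. The first is an affine form of subtransitivity, a notion from Euclidean Ramsey theory [14]–[16]. The second is that Shannon entropy is an affine function on the rows of the channel matrix. The channel need not have any symmetry, and every channel with linearly independent rows qualifies. We also characterize the channels for which one encoder can be used a fixed number of times. Binary and Gaussian models are then considered to establish how much key is needed.

## II. System Model

An i.i.d. remote source $X^n\sim P_X^n$ is drawn once. For $j=1,2,\ldots$, encoder $j$ observes a measurement $\widetilde X_j^n$ of $X^n$ through a memoryless channel $P_{\widetilde X|X}$. The side information $(Y^n,Z^n)$ is the output of a memoryless channel $P_{YZ|X}$. All these channels act independently given $X^n$. A private key $K$ is uniform on a finite set $\mathcal K$ and independent of all source variables.

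Encoder $j$ maps $(\widetilde X^n_j,K)$ and its own local randomness to an index $W_j$ in a finite set $\mathcal W$. Decoder $j$ forms an estimate $\widehat X_j^n$ of $\widetilde X_j^n$ from $(W_j,K,Y^n)$. The eavesdropper observes $Z^n$ and all indices. A single use is the model of [2].

The alphabets are finite, and $P_X$ and $P_{\widetilde X}$ have full support. Suppose there are letters $y_0$ and $z_0$ with $P_{Y|X}(y_0|x)>0$ and $P_{Z|X}(z_0|x)>0$ for all $x$, which includes the case without side information. Logarithms are natural.

**Definition 1.** The channel $P_{\widetilde X|X}$ is *reusable* if for any $\delta>0$ there exist $n\ge1$, finite sets $\mathcal K$ and $\mathcal W$, encoders, and decoders such that, for all $j,m\geq 1$,

$$\Pr[\widehat X_j^n\ne\widetilde X_j^n]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$I(X^n;W_1,\ldots,W_m|Z^n)=0\qquad\text{(perfect privacy).}\tag{2}$$

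If $m$ is fixed and the encoders may differ, then $m$ one-time pads satisfy (1) and (2). For finitely many uses we thus consider a device that keeps no counter.

**Definition 2.** The channel is *$m$-reusable* if for any $\delta>0$ the constraints (1) and (2) can be satisfied for this $m$ with identical encoders.

Let $Q^j_{k,x^n}$ be the distribution of $W_j$ given $K=k$ and $X^n=x^n$. Conditioning on $Z^n=(z_0,\ldots,z_0)$ shows that (2) holds if and only if

$$\frac1{|\mathcal K|}\sum_{k}\prod_{j=1}^mQ^j_{k,x^n}(w_j)\quad\text{does not depend on }x^n.\tag{3}$$

## III. Reusable Measurement Channels

### A. Lossless Source Coding

Denote $\mathcal A=\widetilde{\mathcal X}$ and $p_x=P_{\widetilde X|X}(\cdot|x)\in\mathbb R^{\mathcal A}$. Let $\mathbf 1$ be the all-one vector and $\mathbf e_a$ the unit vectors.

**Definition 3.** A channel with rows $p_x$ is

- *subtransitive* if there is an injective linear map $M:\mathbb R^{\mathcal A}\to\mathbb R^N$, for some $N$, such that the vectors $Mp_x$ are coordinate permutations of each other;
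- *ellipsoidal* if there is an injective linear map $M$ such that the vectors $Mp_x$ have equal Euclidean norms;
- *entropy-affine* if $H(p_x)=\langle c,p_x\rangle$ for some $c\in\mathbb R^{\mathcal A}$ and all $x$.

It suffices that $M$ is injective on the span of the rows, since one can append coordinates that vanish on this span.

The first condition says that an injective affine image of the rows lies in an orbit of a finite orthogonal group. Indeed, taking inner products with all group translates of a basis turns such a group into coordinate permutations. The third condition says that $D(p_x\|q)$ is constant in $x$ for some positive distribution $q$, namely $q(a)\propto e^{-c_a}$.

The reusable channels are characterized below; see Section V for the proof.

**Theorem 1.** *A measurement channel is reusable if and only if it is subtransitive and entropy-affine. In that case, identical encoders with $n=1$ suffice.*

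Finitely many uses are treated next; see Section VI for the proof.

**Theorem 2.** *For every $m\ge2$, a measurement channel is $m$-reusable if and only if it is ellipsoidal.*

**Corollary 1.** *Every channel with linearly independent rows is reusable. For $|\mathcal A|\ge2$, almost every channel is reusable if $|\mathcal X|\le|\mathcal A|$, and almost none is reusable if $|\mathcal X|>|\mathcal A|$.*

*Proof:* Independent rows can be mapped to unit vectors, and any function on them extends linearly. For $|\mathcal A|+1$ rows of an entropy-affine channel, the matrix with rows $(p_x,H(p_x))$ is singular. Its determinant is continuous, is analytic for positive rows, and is nonzero when the rows are the unit vectors and the uniform distribution. Hence, it vanishes only on a null set. ∎

We remark that neither condition in Theorem 1 implies the other. The rows

$$(\tfrac12,0,\tfrac12),\quad(0,\tfrac12,\tfrac12),\quad(0,0,1),\quad(\tfrac12,\tfrac12,0)$$

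form a parallelogram with $p_1+p_2=p_3+p_4$, so the channel is subtransitive. However, $H(p_1)+H(p_2)\ne H(p_3)+H(p_4)$. This channel is $m$-reusable for every $m$, but it is not reusable.

Conversely, take a closed level curve of the entropy inside the ternary simplex. Let $p_1,p_2$ be its two points on a mirror axis, and let $p_3,p_4$ be a mirror pair on the curve. Then $p_3+p_4=\beta p_1+(2-\beta)p_2$, and we can move the pair so that $\beta$ is transcendental. By [15, Theorem 1], no four distinct points with such a relation lie in a finite transitive set. This channel is entropy-affine but not subtransitive.

Note that Theorems 1 and 2 decide feasibility at exactly zero leakage. The sets $\mathcal K$ and $\mathcal W$ may grow as $\delta\to0$, and our proof of Theorem 1 gives no bound on their sizes. We determine key sizes only for the models in Section IV.

### B. Lossy Source Coding

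For a bounded per-letter distortion metric $d$, call $D$ *achievable* if Definition 1 holds with (1) replaced by $\mathbb E[d(\widetilde X_j^n,\widehat X_j^n)]\le D+\delta$.

**Corollary 2.** *The smallest achievable distortion is*

$$\inf\ \mathbb E\big[d\big(\widetilde X,\widehat X(U,Y)\big)\big]$$

*over all reconstruction functions and all finite-valued $U$ such that $U-\widetilde X-X-Y$ form a Markov chain and $P_{U|X}$ is subtransitive and entropy-affine. For $m\geq2$ uses of one encoder, the same holds with $P_{U|X}$ ellipsoidal.*

*Proof:* For achievability, each encoder generates $U$ and conveys it by applying Theorem 1 or 2, with $n=1$, to $P_{U|X}$. The converse follows from the single-letter reductions in Sections V-B and VI-B. ∎

For instance, suppose the measurement is binary and the channel has three distinct rows. The corresponding rows of $P_{U|X}$ are collinear, and they are distinct unless $U$ is independent of $\widetilde X$. Thus, an encoder that is used twice under (2) can do no better than remain silent.

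## IV. Binary and Gaussian Sources and Channels

Consider first binary $X$ and $\widetilde X$ with $P_{\widetilde X|X}(1|0)=p$ and $P_{\widetilde X|X}(1|1)=q$, where $0<p<q<1$. This channel is reusable by Corollary 1. We now require zero error. Define

$$\lambda_1=\log\frac qp,\qquad\lambda_0=\log\frac{1-q}{1-p},\qquad\theta=\frac{-\lambda_0}{\lambda_1-\lambda_0}.$$

**Lemma 1.** *Impose (1) with $\delta=0$ and (2) for all $m$. If $\theta$ is rational with reduced denominator $L$, then the smallest key alphabet at blocklength $n$ has size $L^n$, so the key rate is $\log L$. If $\theta$ is irrational, no finite key suffices.*

The key rate is thus $\log2$ for a binary symmetric channel, $\log3$ for $(p,q)=(\frac37,\frac67)$, and infinite for $(p,q)=(\frac14,\frac12)$.

*Proof:* For achievability, choose bits $a_t$, $t\in\mathbb Z_L$, of which $\theta L$ are ones. Since $\sum_t\lambda_{a_t}=0$, there is a distribution $f$ on $\mathbb Z_L$ with $f(t+1)=f(t)e^{\lambda_{a_t}}$. Summing this equation over $t$ gives $\sum_{t:a_t=1}f(t)=p$. Hence,

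$$P_{U|\widetilde X}(t|a)=\frac{f(t)\,\mathbb 1\{a_t=a\}}{P_{\widetilde X|X}(a|0)}$$

is a channel whose output determines its input. We have $P_{U|X}(t|x)=f(t+x)$, so $W=U+K$ with $K$ uniform on $\mathbb Z_L$ satisfies (3). Use independent keys for the $n$ letters.

For the converse, Lemma 5 in Section V-B provides an encoder for which the multiset $\{Q_{k,x^n}\}_{k\in\mathcal K}$ does not depend on $x^n$. Fix an index $w$ that it can produce, and let $\mathcal K_w$ be the set of keys under which it can do so. The decoder makes no error when $Y^n=(y_0,\ldots,y_0)$. Therefore, under each $k\in\mathcal K_w$ exactly one sequence $a^n(k)$ produces $w$, and

$$\log Q_{k,x^n}(w)=\log Q_{k,0^n}(w)+\sum_{i=1}^nx_i\lambda_{a_i(k)}.$$

Let $S\subseteq[1:n]$ be nonempty. The sum over $\mathcal K_w$ of the $|S|$-th powers of these numbers does not depend on $x^n$. Taking its mixed difference in the variables $x_i$, $i\in S$, we obtain

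$$\sum_{k\in\mathcal K_w}\prod_{i\in S}\lambda_{a_i(k)}=0.$$

Since $\mathbb 1\{a=1\}=\theta+\lambda_a/(\lambda_1-\lambda_0)$, the fraction of keys in $\mathcal K_w$ with $a_1(k)=1$ is $\theta$, and the fraction with $a^n(k)=1^n$ is $\theta^n$. Thus, $\theta$ is rational and $L^n$ divides $|\mathcal K_w|$. ∎

Consider next the Gaussian model of [2]. The variables $X,\widetilde X,Y,Z$ are standard Gaussian, and the last three are outputs of independent Gaussian channels. Their correlation coefficients with $X$ are $\rho_x,\rho_y,\rho_z\in(-1,1)$, where $\rho_x\ne0$. We use squared error distortion, so the decoder attains $D_0=1-\rho_x^2\rho_y^2$ without any message. The equivalence of (2) and (3) still holds, because $(X,Z)$ has a positive density and $Q_{k,x^n}$ is continuous in $x^n$.

**Lemma 2.** *Fix $0<D<D_0$. There is a constant $B$ such that, for every $m$, the smallest key alphabet with which one encoder attains distortion $D$ and satisfies (2) obeys $m<|\mathcal K|\le Bm$. The upper bound holds with $n=1$ and $|\mathcal W|=B$.*

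*Proof:* For achievability, we average a trigonometric polynomial over roots of unity, as is done for phase keys in [13]. The Fejér kernel $f_B(t)=B^{-2}\big|\sum_{l=0}^{B-1}e^{\mathrm ilt}\big|^2$ satisfies $\sum_{w\in\mathbb Z_B}f_B(t-2\pi w/B)=1$. Fix $\omega>0$. Given $\widetilde x$ and $k\in\mathbb Z_{Bm}$, the encoder sends $w$ with probability

$$f_B\Big(\omega\widetilde x+\frac{2\pi k}{Bm}-\frac{2\pi w}B\Big).$$

Then $Q_{k,x}(w)$ is a trigonometric polynomial of degree less than $B$ in $\omega\rho_xx+2\pi k/(Bm)$. A product of $m$ such polynomials has degree less than $Bm$. Its average over $k$ is therefore its constant term, which proves (3).

The decoder reduces $2\pi w/B-2\pi k/(Bm)$ modulo $2\pi$ to $[-\pi,\pi)$ and divides by $\omega$. The phase error exceeds $\epsilon\in(0,\pi/2)$ with probability at most $1/(B\sin^2(\epsilon/2))$. The distortion is thus at most

$$9\,\mathbb E\Big[\widetilde X^2\,\mathbb 1\{|\omega\widetilde X|>\tfrac\pi2\}\Big]+\frac{\epsilon^2}{\omega^2}+\frac{4\pi^2}{\omega^2B\sin^2(\epsilon/2)}.$$

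Choosing $\omega$, $\epsilon$, and $B$ in this order makes it less than $D$ for all $m$.

For the converse, suppose $|\mathcal K|\le m$, with any $n$. By (3), the first $|\mathcal K|$ power sums of the numbers $Q_{k,x^n}(w)$, $k\in\mathcal K$, do not depend on $x^n$, so neither does their multiset. Each $Q_{k,x^n}(w)$ is then a continuous function of $x^n\in\mathbb R^n$ with finite range, and hence is constant. Gaussian convolution is injective on bounded functions, so $(W,K)$ is independent of $(\widetilde X^n,Y^n)$. The distortion is then at least $D_0$. ∎

## V. Proof for Theorem 1

### A. Achievability Proof for Theorem 1

Given a test channel $P_{U|\widetilde X}$, let $K$ be a uniformly random permutation of $\mathcal U$ and let encoder $j$ send $W_j=K(U_j)$. Then

$$P(w_1,\ldots,w_m|x)=\frac1{|\mathcal U|!}\sum_\tau\prod_{j=1}^mP_{U|X}(\tau^{-1}w_j|x).\tag{4}$$

It thus suffices to find a test channel such that the rows of $P_{U|X}$ are permutations of each other and $U$ determines $\widetilde X$ with small error probability. We show by duality that, for a subtransitive channel, entropy is the only obstruction to this.

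Delete repeated rows, and let $r=|\mathcal X|$ be the number that remain. If $r=1$, take $U=\widetilde X$. Suppose $r\ge2$, and define

$$\Omega=(0,\infty)^{\mathcal A},\qquad\ell_x(b)=\langle b,p_x\rangle,\qquad|b|=\sum_a|b_a|.$$

A vector $b\in\Omega$ represents, up to scale, the probabilities $(P_{U|\widetilde X}(u|a))_a$ of one letter $u$. Measures on $\Omega$ are signed and finitely supported. We write $[b]$ for a unit mass and $\mu(g)=\sum_b\mu(b)g(b)$. Call $\mu$ *balanced* if its image under $\ell_x$ is the same for all $x$. Balanced measures form a vector space.

**Reduction to an Inequality:** For a measure $\mu\ge0$, define $\bar\mu=\sum_b\mu(b)\,|b|\,\big[b/|b|\big]$ on the probability simplex. We claim that $\sum_a[\mathbf e_a]$ is in the weak closure of the convex cone

$$\{\bar\mu:\mu\ge0\text{ is balanced}\}.$$

Assume the claim, and choose $\mu$ with $\bar\mu$ close to $\sum_a[\mathbf e_a]$. For a given support, balance is a homogeneous linear system with integer coefficients. We may therefore perturb the weights so that $L\mu$ is integer-valued for some integer $L$. Let $\Sigma=\max_a\sum_b\mu(b)b_a$. For each $b$, create $L\mu(b)$ letters $u$ with

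$$P_{U|\widetilde X}(u|a)=\frac{b_a}{L\Sigma},$$

and give the remaining probability to one more letter. By balance, the rows of $P_{U|X}$ are permutations of each other. Decode a letter as the position of a largest entry of its vector $b$. The input $a$ is recovered with probability at least $\Sigma^{-1}\int\max\{2b_a-1,0\}\,d\bar\mu(b)$, which is close to $1$. Thus, the claim implies achievability.

We prove the claim by the separation theorem. Let $g$ be continuous on $[0,\infty)^{\mathcal A}$ and homogeneous of degree one, and suppose

$$\mu(g)\le0\quad\text{for all balanced }\mu\ge0.\tag{5}$$

It suffices to show that

$$\sum_ag(\mathbf e_a)\le0.\tag{6}$$

**Balanced Measures:** Let $M$ be the map given by subtransitivity, and let $R$ be a linear right inverse of $M^{\mathsf T}$. Fix $\eta>0$ such that $|M^{\mathsf T}\zeta|\le\frac12$ whenever $\|\zeta\|_2\le\eta$. The following two measures are balanced whenever their supports are in $\Omega$:

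$$\sum_{\tau\in S_N}\big[t\mathbf 1+M^{\mathsf T}\tau\zeta\big],\qquad t>0,\ \zeta\in\mathbb R^N,\tag{7}$$

$$\sum_{S\subseteq\mathcal X}(-1)^{|S|}\Big[b+\sum_{x\in S}v_x\Big],\qquad v_x\in\ker\ell_x.\tag{8}$$

For (7), this follows from $\ell_x(t\mathbf 1+M^{\mathsf T}\tau\zeta)=t+\langle\tau\zeta,Mp_x\rangle$. The image of (8) under $\ell_x$ is zero, because the terms for $S$ and $S\cup\{x\}$ cancel. Measures of the form (8) are the switching components of discrete tomography [17].

Define the spread $\sigma(b)=\max_ab_a/\min_ab_a-1$.

**Lemma 3.** *For every $s>0$ there is a constant $C_s$ with the following property. If $\sigma(b)\le s$, then there is a measure $\nu_b\ge0$ on $\Omega$ such that $[b]+\nu_b$ is balanced and $\nu_b(|\cdot|)\le C_s|b|$.*

*Proof:* The statement is invariant under scaling, so let $\min_ab_a=1$. For small $s$, use (7) with $t=1$ and $\zeta=R(b-\mathbf 1)$.

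Suppose the statement holds for $s$, and let $\sigma(b)\le s/(1-1/r)$. Use (8) with $v_x=(\ell_x(b)\mathbf 1-b)/r$. Its points are

$$b^S=\Big(1-\frac{|S|}r\Big)b+\frac1r\sum_{x\in S}\ell_x(b)\mathbf 1.$$

The entries of $b^S$ lie between the smallest and largest entries of $b$, and $\sigma(b^S)\le(1-1/r)\sigma(b)\le s$ for $S\neq\emptyset$. For each $S$ of odd size, add the balanced measure $[b^S]+\nu_{b^S}$ to (8). This removes all negative masses and proves the statement for $s/(1-1/r)$. The lemma follows by iteration. ∎

**A Dual Function:** For a measure $\mu$, define

$$\mathsf p(\mu)=\inf\{-\nu(g):\nu\ge0,\ \nu-\mu\text{ is balanced}\}.$$

Admissible measures $\nu$ exist by Lemma 3. If $\nu$ is admissible for $\mu$ and $\nu'$ for $-\mu$, then $-\nu(g)\ge\nu'(g)$ by (5). Hence, $\mathsf p$ is finite, and it is sublinear.

By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\mathsf p$. It vanishes on balanced measures, since $\mathsf p(\pm\mu)\le0$ for them. The function $\Phi(b)=-\Lambda([b])$ therefore satisfies

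$$\mu(\Phi)=0\ \text{ for balanced }\mu,\qquad g(b)\le\Phi(b)\le-\nu_b(g).\tag{9}$$

In particular, $|\Phi(b)|/|b|$ is bounded on every set of bounded spread.

**Smoothing:** The function $\Phi$ need not be measurable, so we smooth it with a finitely additive integral. Every abelian group has a translation-invariant mean on its bounded functions [18]. Apply such a mean for $\mathbb R^N/\mathbb Z^N$ to periodizations, and average over coordinate permutations. This gives a positive linear functional $\mathsf I$ on bounded functions of bounded support in $\mathbb R^N$, which is invariant under translations and coordinate permutations.

Choose a smooth radial function $\kappa\ge0$, supported in the ball of radius $\eta$, with $\mathsf I(\kappa)=1$. This normalization is possible because finitely many translates of any ball cover the torus. For $b\in\Omega$, define

$$F(b)=\mathsf I_\zeta\big[\kappa(\zeta)\,\Phi(b+\mathbf 1+M^{\mathsf T}\zeta)\big]=\mathsf I_\zeta\big[\kappa(\zeta-Rb)\,\Phi(\mathbf 1+M^{\mathsf T}\zeta)\big].$$

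The second expression shows that $F$ is smooth, since $\Phi$ is locally bounded and the difference quotients of every derivative of $\kappa$ converge uniformly. By (7), (9), and permutation invariance, $F(t\mathbf 1)=0$ for all $t>0$. By (8) and (9), the mixed differences of $F$ along vectors $v_x\in\ker\ell_x$ vanish, so

$$\Big(\prod_{x\in\mathcal X}\partial_{v_x}\Big)F=0\qquad\text{for all choices of }v_x\in\ker\ell_x.\tag{10}$$

Moreover, (9) gives $\liminf_{t\to\infty}F(tb)/t\ge g(b)$. It also gives $|F(tb)|\le C(1+t)$ for all $t>0$, locally uniformly in $b$.

Next, we average over scales and define

$$F_T(b)=\frac1{\log T}\int_1^TF(tb)\,\frac{dt}{t^2}.$$

For $T\geq 2$, these functions are smooth, locally uniformly bounded, and satisfy (10). We also have

$$F_T(\mathbf 1)=0,\qquad\liminf_{T\to\infty}F_T(b)\ge g(b),\tag{11}$$

$$\frac{F_T(sb)}s-F_T(b)=\frac1{\log T}\Big(\int_T^{sT}-\int_1^s\Big)F(tb)\,\frac{dt}{t^2}\longrightarrow0,\tag{12}$$

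where the convergence is locally uniform in $s>0$ and $b\in\Omega$.

**Structure of the Solutions:** For $x'\ne x$, choose $v_{xx'}\in\ker\ell_{x'}$ with $\ell_x(v_{xx'})=1$, which is possible since the rows are distinct probability vectors. Define $\mathcal D_x=\prod_{x'\ne x}\partial_{v_{xx'}}$. The next lemma is a local version of a characterization of sums of ridge functions by Diaconis and Shahshahani [19].

**Lemma 4.** *Let $G$ be a smooth solution of (10) on $\Omega$. Let $\phi_x$ be any functions on $(0,\infty)$ with $\phi_x^{(r-1)}(t)=(\mathcal D_xG)(t\mathbf 1)$. Then $\mathcal D_xG=\phi_x^{(r-1)}\circ\ell_x$, and*

$$\Pi=G-\sum_x\phi_x\circ\ell_x$$

*is a polynomial whose degree is bounded independently of $G$.*

*Proof:* By (10), $\mathcal D_xG$ is constant on the level sets of $\ell_x$ in $\Omega$, which are convex. This proves the first statement. Consequently, $\Pi$ is annihilated by the operators in (10) and by every $\mathcal D_x$.

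A common complex zero of the symbols of the operators in (10) has the form $tp_x$ for some $x$ and $t\in\mathbb C$. The symbol of $\mathcal D_x$ equals $t^{r-1}$ at this point. Thus, the only common zero of all these symbols is the origin. By Hilbert's Nullstellensatz, the ideal that they generate contains all monomials of some fixed degree. All partial derivatives of $\Pi$ of that order vanish. ∎

**The Entropy Term:** By local uniform boundedness, we can choose a sequence $T\to\infty$ along which $F_T$ converges to some $\Psi$ as distributions on $\Omega$. By (12), $\Psi$ is homogeneous of degree one. By Lemma 4, write

$$F_T=\sum_x\phi_{x,T}\circ\ell_x+\Pi_T.\tag{13}$$

Every test function on $(0,\infty)$ is the image under $\ell_x$ of a test function on $\Omega$. Since $\mathcal D_xF_T\to\mathcal D_x\Psi$, the functions $\phi_{x,T}^{(r-1)}$ therefore converge as distributions on $(0,\infty)$. Their limit is homogeneous of degree $2-r$, so it is a multiple of $t^{2-r}$.

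With suitable constants of integration, $\phi_{x,T}$ then converges as a distribution to $\gamma_xt\log t$ plus a polynomial, for some $\gamma_x\in\mathbb R$. By (13), the polynomials $\Pi_T$ converge too, and they do so coefficientwise because their degrees are bounded. Hence,

$$\Psi(b)=\sum_x\gamma_x\,\ell_x(b)\log\ell_x(b)+\Pi(b)$$

for a polynomial $\Pi$. Comparing the coefficients of $s\log s$ and of the powers of $s$ in $\Psi(sb)=s\Psi(b)$ shows that

$$\sum_x\gamma_xp_x=0\qquad\text{and}\qquad\Pi\text{ is linear}.\tag{14}$$

Fix $b\in\Omega$. By (13), the functions $s\mapsto F_T(sb)$ converge as distributions to $s\Psi(b)$. Together with (12), this gives $F_T(b)\to\Psi(b)$. Thus, (11) implies $\Pi(\mathbf 1)=\Psi(\mathbf 1)=0$ and $g\le\Psi$ on $\Omega$. We obtain

$$\sum_ag(\mathbf e_a)\overset{(a)}{\le}\sum_a\Psi(\mathbf e_a)\overset{(b)}{=}-\sum_x\gamma_xH(p_x)\overset{(c)}{=}-\Big\langle c,\sum_x\gamma_xp_x\Big\rangle\overset{(d)}{=}0,$$

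where $(a)$ follows because $g$ and $\Psi$ are continuous on the closed orthant, $(b)$ follows because $\Pi$ is linear with $\Pi(\mathbf 1)=0$, $(c)$ follows because the channel is entropy-affine, and $(d)$ follows by (14). This proves (6). ∎

### B. Converse Proof for Theorem 1

We first show that changing the encoder between uses does not help.

**Lemma 5.** *If (2) holds for all $m$, then for some $j$ the multiset $\{Q^j_{k,x^n}\}_{k\in\mathcal K}$ does not depend on $x^n$.*

*Proof:* Each $j$ partitions the finite set $\mathcal K\times\mathcal X^n$ according to the value of $Q^j_{k,x^n}$. Some partition occurs for an infinite set $\mathcal J$ of uses. Fix one of its classes $\mathcal C$. For every other class $\mathcal C'$, choose a different $j'\in\mathcal J$ and a function of $W_{j'}$ that has mean $1$ under the distribution of class $\mathcal C$ and mean $0$ under that of class $\mathcal C'$. Such a function exists because the two distributions differ.

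Given $X^n=x^n$, the product of these functions has mean

$$\frac{|\{k:(k,x^n)\in\mathcal C\}|}{|\mathcal K|}.$$

By (3), this does not depend on $x^n$. Since $\mathcal C$ is arbitrary, the lemma holds for every $j\in\mathcal J$. ∎

**Single-Letter Reduction:** For such a $j$, define $U=(W_j,K)$. The vectors $P_{U|X^n}(\cdot|x^n)$ are permutations of each other. The expected distortion is an average over a position $i$ and over the values of $(X_l,Y_l)$ for $l\ne i$. Fix a position and values for which the conditional distortion in position $i$ is at most this average.

Under this conditioning, $(\widetilde X_i,X_i,Y_i)$ keeps its distribution and $U-\widetilde X_i-X_i-Y_i$ form a Markov chain. Furthermore, the rows of $P_{U|X_i}$ are rows of $P_{U|X^n}$. We thus obtain a test channel $P_{U|\widetilde X}$ with no larger distortion for which the rows of $P_{U|X}$ are permutations of each other. Such a channel $P_{U|X}$ is subtransitive and entropy-affine, as required for Corollary 2.

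For the lossless case, apply this reduction with Hamming distortion. The estimate $\widehat X(U,y_0)$, which does not use $Y$, has error probability at most

$$\delta'=\frac{\delta}{\min_xP_{Y|X}(y_0|x)}.$$

**Subtransitivity:** Let $M$ be the linear map given by $P_{U|\widetilde X}$. Its composition with the estimator tends to the identity as $\delta\to0$, so $M$ is injective for small $\delta$. The vectors $Mp_x$ are the rows of $P_{U|X}$, so the measurement channel is subtransitive.

**Entropy Condition:** The entropy $h=H(U|X=x)$ does not depend on $x$. Expanding $H(\widetilde X,U|X=x)$ in two ways, we have

$$H(p_x)=\sum_ap_x(a)\big(h-H(U|\widetilde X=a)\big)+H(\widetilde X|U,X=x).$$

By Fano's inequality, the last term vanishes as $\delta\to0$. Hence, the vector $(H(p_x))_x$ is in the closure of the subspace $\{(\langle c,p_x\rangle)_x:c\in\mathbb R^{\mathcal A}\}$. This subspace is closed, so the channel is entropy-affine. ∎

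## VI. Proof for Theorem 2

### A. Achievability Proof for Theorem 2

The right side of (4) is a symmetric polynomial of degree $m$ in the entries of $P_{U|X}(\cdot|x)$. It thus suffices to make the first $m$ power sums of these entries independent of $x$. We use an equal-weight quadrature argument in the spirit of Seymour and Zaslavsky [20].

Let $M$ be the map given by the ellipsoid condition. Let $\zeta$ be uniform on a small open ball about the origin, and define $V=\mathbf 1+M^{\mathsf T}\zeta$. Then $V$ has mean $\mathbf 1$ and a positive density on an open convex set $\mathcal O\subset\Omega$. The distribution of $\ell_x(V)=1+\langle\zeta,Mp_x\rangle$ does not depend on $x$.

Let $\Gamma(b)\in\mathbb R^J$ list the monomials in $b$ of degrees $1$ to $m$, and let $\bar\Gamma=\mathbb E[\Gamma(V)]$. Denote by $\mathcal S_L$ the set of sums of $L$ points of $\Gamma(\mathcal O)$.

**Quadrature:** We show that $L\bar\Gamma$ is an interior point of $\mathcal S_L$ for some $L$. No nonzero linear combination of the monomials is constant on $\mathcal O$, which has two consequences.

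First, $\bar\Gamma$ is interior to the convex hull of $\Gamma(\mathcal O)$, and hence to a polytope $\mathcal P$ with vertices in $\Gamma(\mathcal O)$. By rounding coefficients, there is a constant $C$ such that, for all $L'$, every point of $L'\mathcal P$ is within distance $C$ of $\mathcal S_{L'}$.

Second, the partial derivatives of $\Gamma$ at points of $\mathcal O$ span $\mathbb R^J$. The map $(b^1,\ldots,b^J)\mapsto\sum_i\Gamma(b^i)$ is therefore a submersion at some point, so $\mathcal S_J$ contains a ball. Adding copies of this ball, we find $L_0$ such that $\mathcal S_{L_0}$ contains a ball of radius greater than $C$, with center $\xi$ say.

For large $L$, we have $L\bar\Gamma-\xi\in(L-L_0)\mathcal P$. Hence, $L\bar\Gamma$ is interior to $\mathcal S_{L-L_0}+\mathcal S_{L_0}=\mathcal S_L$.

**Test Channel:** Fix such an $L$ and $0<\delta<1$. By the interior point property, for a large enough integer $B$ there exist $b^1,\ldots,b^L\in\mathcal O$ with $\sum_ib^i=L\mathbf 1$ and

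$$\sum_{i=1}^L(b^i)^{\otimes s}=L\,\mathbb E[V^{\otimes s}]-\Big(\frac{L(1-\delta)}\delta\Big)^sB^{1-s}\sum_a\mathbf e_a^{\otimes s},\qquad2\le s\le m.\tag{15}$$

Given $\widetilde X=a$, let $U=(a,t)$ with probability $(1-\delta)/B$ for each $t\in[1:B]$, and let $U=i$ with probability $\delta b^i_a/L$ for each $i\in[1:L]$. Then $U$ reveals $\widetilde X$ with probability $1-\delta$. For $2\le s\le m$, we have

$$\begin{aligned}\sum_uP_{U|X}(u|x)^s&=(1-\delta)^sB^{1-s}\sum_ap_x(a)^s+\Big(\frac\delta L\Big)^s\sum_i\ell_x(b^i)^s\\&\overset{(a)}{=}\delta^sL^{1-s}\,\mathbb E[\ell_x(V)^s],\end{aligned}$$

where $(a)$ follows by (15). The last expression does not depend on $x$. ∎

### B. Converse Proof for Theorem 2

Define $U=(W_1,K)$. For identical encoders, we have

$$\Pr[W_1=W_2|X^n=x^n]=|\mathcal K|\sum_uP_{U|X^n}(u|x^n)^2.$$

By (3), the rows of $P_{U|X^n}$ have equal Euclidean norms. The single-letter reduction in Section V-B preserves this property, as required for Corollary 2. In the lossless case, the resulting map $M$ is injective for small $\delta$, as shown there. Thus, the measurement channel is ellipsoidal. ∎
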